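\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}

\begin{document}

\title{Task Offloading with Inter-user Dependency: A Nearly Tight $\log^{3/2}n$ Approximation for Star Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile-edge computing (MEC), a wireless device (WD) with a sequence of tasks needs to migrate to a faster edge server at most once. When WDs wait for each other's results, the moments of these migrations must be coordinated. We study how well this can be done for $J$ WDs with $n$ tasks in total. The goal is to choose offloading decisions, CPU frequencies and transmit powers that minimize a weighted sum of energy and completion times. We assume known channels, no contention for bandwidth or cores, positive delay weights, a server at least as fast as the WDs, and a separate data size for each dependency. For star networks, in which every inter-user message is sent or received by one hub WD, we give a randomized polynomial-time $O(\log^{3/2}J\,(\log\log n)^2)$-approximation. We then prove that the exponent $3/2$ is optimal: no such algorithm achieves ratio $\log^{3/2-\epsilon}n$ unless NP has randomized quasi-polynomial-time algorithms. Finally, for arbitrary acyclic inter-user dependency, we give a randomized polynomial-time $O(\log J\log n)$-approximation.
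\end{abstract}

\section{Introduction}

Mobile-edge computing (MEC) lets a wireless device (WD) with a small battery and a slow processor hand its computation to a server at the access point (AP) \cite{survey}. Moving a computation costs time and energy, so the offloading decisions have to be designed together with the CPU frequencies and transmit powers.

For one WD with sequential tasks, Zhang, Wen and Wu \cite{oneclimb} identified the \emph{one-climb policy}, under which the execution moves to the server at most once. An \emph{et al.} \cite{an} studied sequential tasks under slow and fast fading. For a single application with a richer call graph, approximation schemes are known for tree-like graphs \cite{hermes} and for graphs with small cuts \cite{maack}. General graphs are NP-hard \cite{aba,maack}, and have been treated by reinforcement learning without a worst-case guarantee \cite{drl}.

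Yan, Bi, Zhang and Tao \cite{yan} introduced dependency \emph{between} users. In their model, one task of a distinguished WD needs the final outputs of the other WDs. They proved that the one-climb policy remains optimal, searched the one-climb decisions by Gibbs sampling, and left more complex dependency models open. The natural next model is a fusion center or parameter server that exchanges intermediate results with its peers repeatedly and in both directions. One-climb solutions are still optimal there, but their number is exponential in the number of WDs. To our knowledge, no worst-case approximation guarantee was known for this model.

In this paper, we determine its approximability up to lower-order factors. Let $J$ be the number of WDs and $n$ the number of tasks. All results assume known channels, no resource contention, positive delay weights, a server at least as fast as the WDs, and a separate data size for each arc of the call graph. The main contributions are as follows.

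\begin{itemize}
\item For \emph{star} dependency, where every inter-user message involves one hub WD, we give a randomized polynomial-time $O(\log^{3/2}J\,(\log\log n)^2)$-approximation of the minimum energy-time cost (Theorem~\ref{th:star}).
\item We prove that ratio $\log^{3/2-\epsilon}n$ is unattainable on stars for every fixed $\epsilon>0$, unless NP has randomized quasi-polynomial-time algorithms (Theorem~\ref{th:hard}). Under this assumption the best ratio is $(\log n)^{3/2\pm o(1)}$. In particular, no sampler with polynomial running time can be near-optimal on all stars.
\item For arbitrary acyclic inter-user dependency, we give a randomized polynomial-time $O(\log J\log n)$-approximation (Theorem~\ref{th:gen}). The best exponent in this case lies between $3/2$ and $2$, and we do not determine it.
\end{itemize}

The exponent has the following origin. While one WD migrates, the WDs waiting for it can migrate at no extra delay. Choosing a few waiting periods that suit all WDs is a set cover problem, which costs one logarithm. Migrations also occur at $H=O(\log J)$ relevant time scales, and short ones can be hidden inside long ones. Treating the scales separately would cost a further factor $H$. We show that a factor of about $\sqrt H$ is sufficient and necessary. The threshold therefore lies strictly between those of set cover \cite{feige} and of group Steiner tree on trees \cite{gkr,hk}.

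Several ideas come from earlier work. The basic relaxation and its filtering follow Skutella's treatment of time-cost tradeoffs \cite{skutella}. A linear program over a tree of possible decompositions is used in \cite{gll}, and rounding on a tree by a branching process is due to Garg, Konjevod and Ravi \cite{gkr}. The lower bound uses the set cover test of Lund and Yannakakis \cite{ly}, composed recursively and sampled in the manner of Halperin and Krauthgamer \cite{hk}. Nested time scales also drive the job shop lower bound in \cite{ms}. That bound and the recent one in \cite{grt} rely on contention for machines, which is absent here. The new ingredients are a branching process that skips most levels of the tree, an interval family that keeps the tree polynomial, and an inequality showing that skipping cannot be improved.

Section II formulates the problem, and Section III reduces it to the timing of migrations. Sections IV and V give the algorithm and the lower bound for stars. Section VI treats general dependency, and Section VII concludes the paper.

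\section{System Model and Problem Formulation}

We consider one AP and $J\ge2$ WDs. Each WD has a chain of tasks that begins with an entry task and ends with an exit task. These two tasks have zero workload and run locally. There are $n\ge 2J$ tasks in all. Task $v$ has workload $L_v\ge0$. We set $a_v=1$ if it runs at the edge and $a_v=0$ otherwise. Logarithms written $\log$ are to base 2.

\subsection{Local and Edge Computing}

At local frequency $f\le f_{peak}$, task $v$ takes time $L_v/f$ and energy $\kappa L_vf^2$. At the edge, it takes time $L_v/f_c$ and no WD energy.

Each arc $e$ of the call graph has a data size $O_e\ge0$ and channel gains $h_e,g_e>0$. Let $W$ be the bandwidth and $\sigma^2$ the noise power. An upload with power $p\le P_{peak}$ and a download with the fixed AP power $P_0$ take times
\begin{align*}
\frac{O_e}{W\log(1+ph_e/\sigma^2)}\quad\text{and}\quad\frac{O_e}{W\log(1+P_0g_e/\sigma^2)},
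\end{align*}
respectively. An upload costs the sender energy equal to $p$ times its duration. A download costs no WD energy.

\subsection{Task Dependency Model}

The call graph is acyclic and has two kinds of arcs.
\begin{itemize}
\item A \emph{state arc} $(v,w)$ joins consecutive tasks of one WD. It requires an upload if $(a_v,a_w)=(0,1)$ and a download if $(a_v,a_w)=(1,0)$. We call these transfers \emph{migrations}.
\item A \emph{message arc} $(v,w)$ joins tasks of different WDs and is relayed by the AP. It requires an upload if $a_v=0$, followed by a download if $a_w=0$.
\end{itemize}
A task can start once its predecessors have finished and the transfers on its incoming arcs are complete. An instance is a \emph{star} if one WD, the \emph{hub}, owns an endpoint of every message arc.

\begin{remark}
The call graphs of \cite{yan} are the stars in which every other WD sends one message, from its last actual task to a common task of the hub. Since we allow messages from intermediate tasks, we give each arc its own data size, as in \cite{drl}. A message, such as a quantized estimate, may thus be much smaller than the state of its sender. The lower bound uses this freedom and uses repeated two-way messages. It does not apply to the one-message graphs of \cite{yan}.
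\end{remark}

\subsection{Problem Formulation}

Let $E_j$ be the energy spent by WD $j$, and $T_j$ the finish time of its exit task. We minimize the energy-time cost (ETC) over the offloading decisions, frequencies and powers:
\begin{align*}
\text{(P1)}\qquad \eta^*=\min_{\mathbf a,\mathbf f,\mathbf p}\ \sum_{j=1}^J\left(\beta_j^EE_j+\beta_j^TT_j\right).
\end{align*}
We make three assumptions throughout.
\begin{itemize}
\item[(A1)] All parameters are rational and known in advance.
\item[(A2)] Concurrent transfers and edge executions do not contend for resources, as in \cite{yan,drl}.
\item[(A3)] $f_c\ge f_{peak}$, $\beta_j^E\ge0$ and $\beta_j^T>0$.
\end{itemize}
A randomized $R$-approximation returns a solution of ETC at most $R\eta^*$ with probability at least $1/3$. Repetition raises this probability. Running times are measured in expectation.

\section{Reduction to the Timing of Migrations}

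This section applies to every acyclic call graph. We show that all decisions except the timing of migrations can be made at a constant-factor loss.

\subsection{Discretization of the Resource Variables}

We call the start and the finish of a task \emph{events}. Tasks and arcs are then the edges of an acyclic graph on the events. We call these edges \emph{activities}, and write $\alpha^-$ and $\alpha^+$ for the tail and head of activity $\alpha$. A task $v$ has two possible \emph{operations}, $\mathrm{loc}_v$ and $\mathrm{edge}_v$. An arc $e$ has the operations $\mathrm{up}_e$ and $\mathrm{down}_e$.

Let $\bar\eta$ be the ETC of running every task locally at peak frequency and power. No event of an optimal solution is later than $\bar\eta/\min_j\beta_j^T$. For a local execution or upload with minimum duration $u>0$, we allow only the durations $u,2u,4u,\ldots$, up to the first one above this bound. Every other operation has a single duration.

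An operation together with an allowed duration is a \emph{mode}. Mode $o$ has duration $u_o$ and cost $c_o$, the latter being its energy times the weight $\beta_j^E$ of the WD that spends it. Irrational values are replaced by rational upper bounds within a factor 2.

The number of modes is polynomial in the input length. Energy is nonincreasing in duration, so rounding durations up shows that the discretized problem has optimum $\eta^\circ\le4\eta^*$. Each of its solutions gives a solution of (P1) with no larger ETC.

\begin{lemma}\label{lem:oc}
The discretized problem has an optimal solution in which each WD makes at most one migration in each direction.
\end{lemma}
\begin{proof}
We use the exchange argument of \cite{oneclimb,yan}. Offload every task between the first and last offloaded tasks of a WD. This only removes transfers and replaces local executions by edge executions. No duration or energy increases.
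\end{proof}

\subsection{Linear Relaxation and One-climb Rounding}

We introduce $x_v\in[0,1]$ for each task, with $x_v=0$ at entries and exits, a weight $y_o\ge0$ for each mode, and a time $t(\nu)\ge0$ for each event. Let $y(\cdot)$ denote the total weight of the modes of an operation, and let $t_j$ be the time of the last event of WD $j$. The relaxation is
\begin{align*}
\text{(P2)}\quad\min\ &\sum_oc_oy_o+\sum_j\beta_j^Tt_j\\
\text{s.t. }\ &y(\mathrm{loc}_v)=1-x_v,\quad y(\mathrm{edge}_v)=x_v,\\
&y(\mathrm{up}_e)=1-x_v,\quad y(\mathrm{down}_e)=1-x_w\\
&\qquad\text{for each message arc }e=(v,w),\\
&y(\mathrm{up}_e)-y(\mathrm{down}_e)=x_w-x_v\\
&\qquad\text{for each state arc }e=(v,w),\\
&t(\alpha^+)-t(\alpha^-)\ge\sum_{o\text{ on }\alpha}u_oy_o\quad\forall\alpha.
\end{align*}
Its optimum is at most $\eta^\circ$. Fix a feasible solution of value at most $\Lambda$.

To \emph{filter} a set $D$ of modes, we delete each $o$ with
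\begin{align*}
u_o>8\sum_{o'\in D}u_{o'}y_{o'}\quad\text{or}\quad c_o>8\sum_{o'\in D}c_{o'}y_{o'}.
\end{align*}
By Markov's inequality, this deletes weight at most $1/4$.

Suppose WD $j$ has a task with $x_v\ge1/2$. The upload modes on its state arcs before the first such task have total weight at least $1/2$. So do the download modes on its state arcs after the last such task. We filter these two sets and call the results the \emph{demands} of WD $j$. There are at most $2J$ demands, each of weight at least $1/4$. The arcs of a demand lie on one chain, so each of its modes satisfies
\begin{align}\label{eq:short}
u_o\le8t_j.
\end{align}

A \emph{pause plan} consists of one chosen mode from each demand and a function $q\ge0$ on the events. The function must be nondecreasing along all activities and must increase by at least $u_o$ across the arc of each chosen mode $o$. The cost of the plan is $\sum_j\beta_j^Tq_j$, where $q_j$ is the value at the last event of WD $j$.

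\begin{proposition}\label{pr:plan}
A pause plan of cost $C$ yields, in polynomial time, a one-climb solution with ETC at most $8\Lambda+C$.
\end{proposition}
\begin{proof}
A WD with demands offloads exactly the tasks between its two chosen migrations. The other WDs compute locally. Every local task then has $x_v<1/2$. Hence every required local execution or message transfer has weight above $1/2$. We filter the modes of that operation and use any survivor.

Schedule the events at times $8t+q$. The term $8t$ leaves enough time for local executions and messages. It also does so for edge executions, which are no slower than any local mode. The term $q$ leaves enough time for the migrations. All filtered sets are disjoint, so the weighted energy is at most $8\sum_oc_oy_o$.
\end{proof}

\section{Optimization under Star Dependency}

\subsection{Pauses of the Hub}

Let $\nu_1,\ldots,\nu_{m-1}$ be the events of the hub in order, so that $5\le m\le2n+1$. Add a virtual event $\nu_0$ before all events and a virtual event $\nu_m$ after all events. For $1\le k\le m$, \emph{gap} $k$ lies between $\nu_{k-1}$ and $\nu_k$.

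For an event $\nu$, let $\lo(\nu)$ be the largest $k$ with a path from $\nu_k$ to $\nu$. Let $\hi(\nu)$ be the smallest $k$ with a path from $\nu$ to $\nu_k$. Paths may be empty. The \emph{window} of a migration mode $o$ on arc $e$ is
\begin{align*}
I_o=\{k:\ \lo(e^-)<k\le\hi(e^+)\}.
\end{align*}
Let $\lo_j$ be the value of $\lo$ at the last event of WD $j$. The \emph{price} of gap $k$ is
\begin{align*}
\lambda_k=\sum_{j:\,\lo_j\ge k}\beta_j^T,
\end{align*}
which is nonincreasing in $k$. We write $z(I)=\sum_{k\in I}z_k$.

\begin{lemma}\label{lem:hub}
Suppose $z\in\mathbb R_{\ge0}^m$ and every demand has a mode with $z(I_o)\ge u_o$. Then these modes give a pause plan of cost at most $2\sum_k\lambda_kz_k+16\Lambda$.
\end{lemma}
\begin{proof}
Give the arc of each chosen mode length $u_o$, and all other activities length zero. Let $q(\nu)$ be the length of a longest path ending at $\nu$.

Take a path from $\nu_0$ to the last event of WD $j$, and cut it at the hub events. Since the instance is a star, a piece from $\nu_k$ to $\nu_{k'}$ uses state arcs of at most one WD. It thus contains at most two chosen modes, and their windows lie in $(k,k']$. Its length is at most $2z((k,k'])$. These ranges are disjoint and lie in $[1,\lo_j]$.

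A final piece that does not return to the hub uses only state arcs of WD $j$. By \eqref{eq:short}, its length is at most $16t_j$. Therefore $q_j\le2z([1,\lo_j])+16t_j$. Multiply by $\beta_j^T$ and sum over $j$.
\end{proof}

\subsection{A Strengthened Relaxation}

We will describe a schedule by nested time intervals, each labeled with an interval of gaps. Arbitrary labels would give quasi-polynomially many descriptions, so we restrict them. Let
\begin{align*}
b=2\lceil\log\log2m\rceil+5\ge9,\qquad H=\lceil\log_b8J\rceil+2.
\end{align*}

\begin{lemma}\label{lem:blocks}
Every nonempty interval $P$ of gaps has a family $\mathcal B(P)$ of nonempty subintervals, called \emph{blocks} and computable in polynomial time, such that:
\begin{enumerate}
\item $P\in\mathcal B(P)$;
\item every subinterval of $P$ is a disjoint union of at most $b$ blocks;
\item $\sum_{B\in\mathcal B(P)}|B|^5\le35|P|^5$.
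\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Let $u_{\min}$ be the least positive mode duration (if there is none, the problem is trivial), and let $\Theta=\sum_ou_o$. A \emph{type} of depth $d\in\{0,\ldots,H\}$ is a sequence
\begin{align*}
\xi=(s;B_0,B_1,\ldots,B_d).
\end{align*}
Here $s$ is a power of two in $[u_{\min}/4,2\Theta]$, $B_0$ is any nonempty interval of gaps, and $B_i\in\mathcal B(B_{i-1})$. The type has \emph{size} $s_\xi=sb^{-d}$ and \emph{label} $B_\xi=B_d$.

Types form a forest under extension, and we write $\xi'\succeq\xi$ if $\xi'$ extends or equals $\xi$. Iterating property 3) shows that a root has at most $35^dm^5$ extensions of depth $d$. Since $H=O(\log J)$, the forest has polynomial size.

A type $\xi$ of depth less than $H$ \emph{serves} a migration mode $o$ with $u_o>0$ if
\begin{align}\label{eq:serve}
B_\xi\subseteq I_o\quad\text{and}\quad s_\xi\ge u_o/(8b^2).
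\end{align}
Problem (P3) is obtained from (P2) by adding a variable $N_\xi\ge0$ for each type and a variable $\gamma_{o,\xi}\ge0$ whenever $\xi$ serves $o$. Absent variables are read as zero. We add $\sum_{\text{roots }\xi}\lambda_{\min B_\xi}s_\xi N_\xi$ to the objective and impose
\begin{align}
&N_\xi\le2J+1\quad\text{for each root }\xi,\label{eq:root}\\
&\sum_{\xi'\text{ child of }\xi}N_{\xi'}=bN_\xi\quad\text{for each nonleaf }\xi,\label{eq:split}\\
&\sum_\xi\gamma_{o,\xi}=y_o\quad\text{for each migration mode with }u_o>0,\label{eq:assign}\\
&\sum_{o\in F}\sum_{\xi'\succeq\xi}\gamma_{o,\xi'}\le N_\xi\quad\text{for all }F,\xi.\label{eq:flow}
\end{align}
In \eqref{eq:flow}, $F$ ranges over the $2J$ sets consisting of all migration modes of one WD in one direction.

\begin{proposition}\label{pr:valid}
The optimum of (P3) is at most $7\eta^\circ$.
\end{proposition}
\begin{proof}
Take the solution of Lemma~\ref{lem:oc}, with every event as early as possible. Its event times are at most $\Theta$, and it defines $x,y,t$. Let $\tau_k$ be the time of $\nu_k$, with $\tau_0=0$ and $\tau_m=\infty$. For $\theta\ge0$, let $k(\theta)$ be the gap with $\tau_{k-1}\le\theta<\tau_k$. If $\lo_j\ge k(\theta)$, then $T_j>\theta$. Hence
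\begin{align}\label{eq:price}
\lambda_{k(\theta)}\le\sum_{j:\,T_j>\theta}\beta_j^T.
\end{align}
The \emph{span} of a half-open time interval is the smallest interval of gaps containing all its values $k(\theta)$. The time occupied by a migration in mode $o$ has its span inside $I_o$.

\emph{Trees for the phases.} For each allowed $s$, split the phase $[s,2s)$ recursively into $b$ equal parts, down to depth $H$. We label the resulting tree from the top, so that the label of each node contains its span. The root is labeled by its span.

Consider a nonleaf node with label $B$, and partition its span into at most $b$ blocks of $\mathcal B(B)$. This cuts its time interval at no more than $b-1$ points. Some child is therefore uncut and has its span inside one block. Give that child this block as its label, and give the other children the label $B$. Thus every nonleaf node has a child whose label lies inside the node's span.

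By \eqref{eq:price}, the roots of these trees cost at most
\begin{align*}
\sum_ss\sum_{j:\,T_j>s}\beta_j^T\le2\sum_j\beta_j^TT_j\le2\eta^\circ.
\end{align*}

\emph{Serving the migrations.} Consider a migration in mode $o$ that occupies $[\theta,\theta+u)$, with $u=u_o>0$. Its second half meets at most two phases. So it contains an interval $Z$ of length $u/4$ inside one phase $[s,2s)$, where $u/4\le s\le\Theta$.

Suppose $u\ge s/J$, and take the least $d$ with $sb^{-d}\le u/8$. Then $1\le d\le H-2$ and $sb^{-d}>u/(8b)$. The interval $Z$ contains a node of depth $d$, whose span lies in $I_o$. One of its children therefore satisfies \eqref{eq:serve}.

Suppose instead that $u<s/J$. Pick $\theta'\in Z$ and create a private complete $b$-ary tree of depth $H$. All its labels are $\{k(\theta')\}$, and its root size is the power of two in $[u,2u)$. The root serves $o$. Since $\theta'\ge s$, \eqref{eq:price} bounds its cost by $(2s/J)\lambda_{k(\theta')}\le2\eta^\circ/J$. There are at most $2J$ private trees, of total cost at most $4\eta^\circ$.

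The type of a node is given by its root size and the labels on the path to it. Let $N_\xi$ count the nodes of type $\xi$ in all the trees. For each migration of positive duration, set $\gamma_{o,\xi}=1$ for the type of its serving node. Constraints \eqref{eq:root}--\eqref{eq:assign} hold by construction. The left side of \eqref{eq:flow} is at most 1 by Lemma~\ref{lem:oc}, and it is positive only if a node of type $\xi$ exists.
\end{proof}

\subsection{Rounding by Skipping Levels}

Fix an optimal solution of (P3), of value $\Lambda$, and discard the types with $N_\xi=0$. Add a common parent $\varnothing$ of all roots, with depth $-1$ and $N_\varnothing=1$. Set
\begin{align*}
\rho=H^{-1/2},\qquad \rho_\xi=\begin{cases}1,&\xi\text{ has depth }H,\\ \rho,&\text{otherwise.}\end{cases}
\end{align*}

A \emph{trial} starts with one particle of type $\varnothing$. Consider a particle of type $\xi$ and depth $d$. For each $\xi'\succ\xi$ of depth $d'$, it independently produces a Poisson number of offspring of type $\xi'$, with mean
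\begin{align}\label{eq:birth}
\mu(\xi,\xi')=\rho_{\xi'}(1-\rho)^{d'-d-1}\frac{N_{\xi'}}{N_\xi}.
\end{align}
A line of descent thus skips each intermediate level with probability $1-\rho$. Each particle of a leaf type $\xi$ \emph{deposits} the amount $s_\xi$ in gap $\min B_\xi$. Let $z$ be the vector of total deposits.

\begin{lemma}\label{lem:mom}
A particle of type $\xi$ has in expectation $\rho_{\xi'}N_{\xi'}/N_\xi$ descendants of type $\xi'\succ\xi$. For a function $\varphi\ge0$ on types, let $\Phi_\xi$ be the sum of $\varphi$ over this particle and its descendants, and let $\bar\varphi(\xi)=\E\Phi_\xi$. Then
\begin{align}\label{eq:var}
\Var\Phi_\xi=\sum_{\xi'\succ\xi}\rho_{\xi'}\frac{N_{\xi'}}{N_\xi}\,\bar\varphi(\xi')^2.
\end{align}
\end{lemma}
\begin{proof}
A line of descent from $\xi$ to $\xi'$ visits some subset of the $r$ intermediate types. For a subset of size $i$, the product of the means \eqref{eq:birth} is $\rho^i(1-\rho)^{r-i}\rho_{\xi'}N_{\xi'}/N_\xi$. Summing over all subsets proves the first claim.

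The variance formula for compound Poisson sums gives
\begin{align*}
\Var\Phi_\xi=\sum_{\xi'\succ\xi}\mu(\xi,\xi')\left(\bar\varphi(\xi')^2+\Var\Phi_{\xi'}\right).
\end{align*}
Unrolling this recursion and applying the same summation gives \eqref{eq:var}.
\end{proof}

\begin{proposition}\label{pr:trial}
A trial satisfies $\E\sum_k\lambda_kz_k\le\Lambda$. Moreover, each demand has, with probability at least $1/(80\sqrt H)$, a mode with $z(I_o)\ge u_o/(16b^2)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:mom} and \eqref{eq:split}, the leaf types below a root $\xi$ deposit $s_\xi N_\xi$ in expectation. They do so inside $B_\xi$, where prices are at most $\lambda_{\min B_\xi}$. This proves the first claim.

Call a particle of type $\xi\ne\varnothing$ \emph{full} if it and its descendants deposit at least $s_\xi/2$. All these deposits lie in $B_\xi$. Apply Lemma~\ref{lem:mom} with $\varphi$ equal to the size on leaf types and zero elsewhere. By \eqref{eq:split}, $\bar\varphi(\xi)=s_\xi$ and
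\begin{align*}
\Var\Phi_\xi\le\sum_{i\ge1}b^i(s_\xi b^{-i})^2=\frac{s_\xi^2}{b-1}\le\frac{s_\xi^2}{8}.
\end{align*}
By Chebyshev's inequality, a particle is full with probability at least $1/2$.

Now fix a demand $D$. We may assume that all its modes have positive duration. By \eqref{eq:assign}, the numbers $\sum_{o\in D}\gamma_{o,\xi}$ sum to at least $1/4$ over all $\xi$. Scale them down to numbers $\gamma_\xi$ with sum exactly $1/4$, and let $G_\xi=\sum_{\xi'\succeq\xi}\gamma_{\xi'}$. Both vanish on leaf types. By \eqref{eq:flow}, and since there are $H$ nonleaf levels,
\begin{align}\label{eq:G}
\gamma_\xi\le G_\xi\le N_\xi,\qquad\sum_{\xi\ne\varnothing}G_\xi\le H/4.
\end{align}

Apply Lemma~\ref{lem:mom} again, with $\varphi(\xi)=\gamma_\xi/N_\xi$ and $\varphi(\varnothing)=0$, and write $\Phi=\Phi_\varnothing$. Then $\E\Phi=\rho/4$ and $\bar\varphi(\xi)\le(\gamma_\xi+\rho G_\xi)/N_\xi$. From \eqref{eq:var} and \eqref{eq:G},
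\begin{align}\label{eq:balance}
\Var\Phi\le\rho\sum_{\xi\ne\varnothing}\frac{2\gamma_\xi^2+2\rho^2G_\xi^2}{N_\xi}\le\frac{\rho}{2}+\frac{\rho^3H}{2}=\rho.
\end{align}
Hence $\E\Phi^2\le5\rho/4$.

Let $\Phi'\le\Phi$ be the contribution of the full particles. Given its type, the descendants of a particle are independent of the process that produced it. So $\E\Phi'\ge\rho/8$, and the Cauchy--Schwarz inequality gives
\begin{align*}
\Pr[\Phi'>0]\ge\frac{(\rho/8)^2}{5\rho/4}=\frac{\rho}{80}.
\end{align*}
If $\Phi'>0$, some full particle has a type $\xi$ that serves a mode $o\in D$. By \eqref{eq:serve}, $z(I_o)\ge s_\xi/2\ge u_o/(16b^2)$.
\end{proof}

For a general $\rho$, the calculation in \eqref{eq:balance} gives a success probability of order $\rho/(1+\rho^2H)$. This is of order $1/H$ both for $\rho=1$, which visits every level as in \cite{gkr}, and for $\rho=1/H$, which essentially treats the levels separately. The gain comes from the intermediate value $\rho=H^{-1/2}$.

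\begin{algorithm}[t]
\caption{Offloading and resource allocation for stars}
\begin{algorithmic}[1]
\STATE Discretize the instance, solve (P3), and form the demands.
\STATE Run $\lceil80\sqrt H\ln8J\rceil$ independent trials.
\STATE Let $z$ be $16b^2$ times the sum of their deposit vectors.
\STATE Choose a mode with $z(I_o)\ge u_o$ from each demand. Report failure if some demand has none.
\STATE Build the solution by Lemma~\ref{lem:hub} and Proposition~\ref{pr:plan}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:star}
Under (A1)--(A3), Algorithm 1 is a randomized polynomial-time $O(\log^{3/2}J\,(\log\log n)^2)$-approximation for (P1) on stars. Its solution follows the one-climb policy.
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:trial}, each demand fails with probability at most $1/(8J)$. So Step 4 succeeds with probability at least $3/4$. By Markov's inequality, with probability at least $3/4$,
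\begin{align*}
\sum_k\lambda_kz_k=O(b^2\sqrt H\log J)\,\Lambda.
\end{align*}
When Step 4 succeeds, the ETC is at most $24\Lambda+2\sum_k\lambda_kz_k$. Proposition~\ref{pr:valid} gives $\Lambda\le28\eta^*$, which proves the ratio.

Problem (P3) has polynomial size. By \eqref{eq:root}, \eqref{eq:split} and $b^H\le8Jb^3$, the expected number of particles is polynomial as well.
\end{proof}

\section{A Matching Lower Bound}

\subsection{The Basic Test}

A label cover instance is a biregular bipartite graph with sides $\mathcal L$ and $\mathcal R$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_{\ell r}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies edge $(\ell,r)$ if $\pi_{\ell r}$ sends the label of $\ell$ to that of $r$.

We use the PCP theorem \cite{almss} with parallel repetition \cite{raz}, in the regular form of \cite{feige}. For $0<\delta\le1/2$, a 3SAT formula of size $n_0$ can be transformed in time $n_0^{O(\log(1/\delta))}$ into a label cover instance with the following properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.

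In this section, $H\ge9$ is a free integer parameter and $\delta=1/(64H^2)$. Let $M=|\mathcal L|$ and $X=\mathcal L\times\Sigma$. The \emph{basic test} chooses a uniform $r\in\mathcal R$, two independent uniform neighbors $\ell,\ell'$ of $r$, and a uniform subset $C\subseteq\Sigma'$. It outputs
\begin{align*}
S=\{(\ell,i):\pi_{\ell r}(i)\in C\}\cup\{(\ell',i):\pi_{\ell'r}(i)\notin C\}.
\end{align*}
If the formula is satisfiable, the labels of a perfect labeling on $\mathcal L$ form a set $A^*\subseteq X$ of size $M$ that meets every possible $S$.

Let $\psi(\mu)=\mu-\mu^2/4$ for $0\le\mu\le2$, and $\psi(\mu)=1$ for $\mu>2$. This function is concave and nondecreasing, and $\mu-\psi(\mu)$ is also nondecreasing.

\begin{lemma}\label{lem:test}
Suppose the formula is unsatisfiable. Let $A\subseteq X$ be a random set independent of $S$, with $\E|A|=\mu M$. Then:
\begin{enumerate}
\item $\Pr[A\cap S\ne\emptyset]\le\min\{\mu,\ \psi(\mu)+\delta\}$;
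\item if $\mu\le H$, then $\Pr[A\cap S=\emptyset]\ge2^{-8H-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Tests at Many Time Scales}

Consider the tree of words over $X$ of length at most $H$. For $z\ge0$ on its leaves, let $z(\xi)$ be the total below the word $\xi$, and let $|z|$ be the overall total. Define
\begin{align*}
\omega(\xi)=M^{|\xi|}z(\xi),\quad\text{so that}\quad\omega(\xi)=\frac1M\sum_{x\in X}\omega(\xi x)
\end{align*}
for nonleaf words. We call $\xi$ \emph{open} if $\omega(\xi)\ge1$. An open word will correspond to a pause long enough for a migration of duration $M^{-|\xi|}$.

For $|\xi|\le d\le H$, we define a random set $\mathcal T_d(\xi)$ of words of length $d$. If $d=|\xi|$, it is $\{\xi\}$. Otherwise, draw a basic test $S$ and take the union of independent sets $\mathcal T_d(\xi x)$ over $x\in S$. When $\xi$ is the empty word, we call this a \emph{test of depth $d$}.

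Let $p_d(\xi)$ be the probability that $\mathcal T_d(\xi)$ contains an open word. For $d>|\xi|$, we may first draw $\mathcal T_d(\xi x)$ for every $x\in X$, and let $A$ consist of those $x$ whose set contains an open word. Then $p_d(\xi)=\Pr[A\cap S\neq\emptyset]$, and Lemma~\ref{lem:test} applies with $\mu$ equal to
\begin{align*}
\mu_d(\xi)=\frac1M\sum_{x\in X}p_d(\xi x).
\end{align*}
The next lemma says that a unit of waiting time can be useful at only $O(\sqrt H)$ of the $H$ scales.

\begin{lemma}\label{lem:sqrt}
Suppose the formula is unsatisfiable. For every $z\ge0$ and every word $\xi$,
\begin{align*}
\sum_{d=|\xi|}^Hp_d(\xi)\le3\sqrt H\,\omega(\xi).
\end{align*}
\end{lemma}
\begin{proof}
Let $K=3\sqrt H\le2H$. We use induction from the leaves, where the sum is $\mathbf 1[\omega(\xi)\ge1]\le\omega(\xi)$. For a nonleaf word with $\omega=\omega(\xi)$, the induction hypothesis gives
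\begin{align}\label{eq:mu}
\sum_{d>|\xi|}\mu_d(\xi)\le K\omega.
\end{align}
If $\omega<1$, the term $d=|\xi|$ is zero, and $p_d(\xi)\le\mu_d(\xi)$ completes the step.

Suppose $\omega\ge1$. Pad the list of values $\mu_d(\xi)$ with zeros to length $H$. Lemma~\ref{lem:test}, Jensen's inequality and \eqref{eq:mu} give
\begin{align*}
\sum_dp_d(\xi)\le1+H\delta+H\psi(K\omega/H).
\end{align*}
Since $\mu-\psi(\mu)$ is nondecreasing,
\begin{align*}
K\omega-H\psi(K\omega/H)\ge K-H\psi(K/H)=\frac{K^2}{4H}=\frac94.
\end{align*}
As $1+H\delta\le2$, the sum is at most $K\omega$.
\end{proof}

Let $Y$ be the number of words in the tree, and let $\Gamma=H^{3/2}/3$. For each $d=1,\ldots,H$, draw $2^{8H+2}(Y+3)$ independent tests of depth $d$. We say that $z$ \emph{passes} if every drawn test contains an open word.

\begin{proposition}\label{pr:gap}
If the formula is satisfiable, some $z$ with $|z|=1$ passes. Otherwise, with probability at least $1-e^{-3}$, no $z$ with $|z|\le\Gamma$ passes.
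\end{proposition}
\begin{proof}
In the first case, put $M^{-H}$ on each leaf in $(A^*)^H$. Every word over $A^*$ is open. Since $A^*$ meets every basic test, every drawn test contains such a word.

In the second case, fix $z$ with $|z|\le\Gamma$. At the empty word, \eqref{eq:mu} gives $\sum_{d=1}^H\mu_d\le H^2$, so $\mu_d\le H$ for some $d$. By Lemma~\ref{lem:test}, a test of this depth contains no open word with probability at least $2^{-8H-2}$. Thus $z$ passes with probability at most $e^{-Y-3}$. Passing depends only on the set of open words, which has at most $2^Y$ possibilities. A union bound completes the proof.
\end{proof}

\subsection{The Offloading Instance}

\begin{theorem}\label{th:hard}
Fix $\epsilon>0$. Unless every problem in NP has a bounded-error randomized quasi-polynomial-time algorithm, (P1) has no randomized $(\log^{3/2-\epsilon}n)$-approximation, even in quasi-polynomial time. This holds for stars satisfying (A1)--(A3) with equal weights and equal channel gains.
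\end{theorem}
\begin{proof}
We may assume $\epsilon<1$. Fix an integer $c>3/\epsilon$, and let $H=\Theta(\log^cn_0)$ be the square of a multiple of 3, so that $\Gamma$ is an integer. Set all weights to $1/2$ and $f_c=\Gamma$. Set $f_{peak}$, $\kappa$, $W$, $\sigma^2$, $P_{peak}$, $P_0$ and all channel gains to 1. An upload of size $O$ then takes time at least $O$. At peak power, its time and energy both equal $O$.

\emph{Construction.} Number the leaves $1,\ldots,|X|^H$ in lexicographic order. The leaves below a word $\xi$ form an interval $(k_\xi,k'_\xi]$. Between its entry and exit, the hub has the tasks $v_0,v_1,\ldots,v_{|X|^H},v_*$. All its workloads and state sizes are zero.

Each drawn test $\{\xi_1<\cdots<\xi_t\}$ of depth $d$ gives one further WD. Between its entry and exit, this WD has the chain
\begin{align*}
w_1,w_1',\ \ldots,\ w_t,w_t',\ w_{\mathrm{heavy}},\ w_{\mathrm{end}}.
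\end{align*}
The task $w_{\mathrm{heavy}}$ has workload $\Gamma$, and the others have workload zero. The arcs $(w_i,w_i')$ have size $M^{-d}$. All other state arcs before $w_{\mathrm{heavy}}$ have size $\Gamma$, and those after it have size zero. The message arcs, all of size zero, are
\begin{gather*}
v_{k_{\xi_i}}\to w_i,\qquad w_i'\to v_{k'_{\xi_i}}\qquad(1\le i\le t),\\
w_{\mathrm{heavy}}\to v_*,\qquad v_*\to w_{\mathrm{end}}.
\end{gather*}
The intervals of one test are disjoint and ordered, so the call graph is an acyclic star.

\emph{Satisfiable formulas.} Take a passing $z$ with $|z|=1$, and run $v_k$ at time $z_1+\cdots+z_k$. Run $w_i$ and $w_i'$ at the times of the hub tasks to which they are joined. Each WD other than the hub chooses an open word $\xi_i$ of its test and uploads on $(w_i,w_i')$ at peak power. This fits because $z(\xi_i)\ge M^{-d}$. The WD runs $w_{\mathrm{heavy}}$ at the edge during $[1,2]$ and then returns at no cost. Thus $T_j\le2$ and $E_j\le1$ for all $j$, and $\eta^*\le3J/2$.

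\emph{Unsatisfiable formulas.} Suppose that no $z$ with $|z|\le\Gamma$ passes, and that some solution starts $v_*$ before time $\Gamma$. Then no heavy task is local, and no arc of size $\Gamma$ carries an upload. So every WD other than the hub uploads on some arc $(w_i,w_i')$.

Let $z_k$ be the difference between the start times of $v_k$ and $v_{k-1}$. The two messages around that upload force $z(\xi_i)\ge M^{-d}$. Hence $z$ passes and $|z|<\Gamma$, a contradiction. Every exit follows $v_*$, so $\eta^*\ge J\Gamma/2$.

\emph{The gap.} The two bounds differ by a factor $\Gamma/3=H^{3/2}/9$. The instance has $n=|X|^{O(H)}$ tasks, so
\begin{align*}
\log n=O(H\log n_0\log H)=O(H^{1+2/c}).
\end{align*}
The reduction runs in quasi-polynomial time, and $\log^{3/2-\epsilon}n=o(H^{3/2})$ by the choice of $c$. By Proposition~\ref{pr:gap}, the claimed algorithm would decide 3SAT with bounded error in quasi-polynomial time.
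\end{proof}

\section{The General Dependency Scenario}

Without a hub, no single chain of events can carry the pauses. We place them on the time axis of (P2) instead, and treat each time scale separately.

\begin{theorem}\label{th:gen}
Under (A1)--(A3), (P1) has a randomized polynomial-time $O(\log J\log n)$-approximation for arbitrary acyclic inter-user dependency. Its solution follows the one-climb policy.
\end{theorem}
\begin{proof}
Solve (P2), with value $\Lambda\le4\eta^*$, and form the demands. For each arc $e$ of a demand, keep only the demand's shortest mode on $e$. Let $u_e$ be its duration, $y_e$ the demand's total weight on $e$, and $\theta_e=t(e^+)$. Then
\begin{align}\label{eq:room}
\theta_e-t(e^-)\ge y_eu_e.
\end{align}
Discard the arcs with $y_e<1/(8n)$. Each demand retains weight at least $1/8$.

We place pauses, each with a length, at points of $[0,\infty)$. Let $q(\nu)$ be the total length of those at points at most $t(\nu)$. This function is nondecreasing along activities. A demand is met if one of its arcs has $u_e=0$ or has a pause of length at least $u_e$ in $(t(e^-),\theta_e]$.

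If a demand has a remaining arc with $u_e\le\theta_e/n$, choose one such arc and place a pause of length $u_e$ at $\theta_e$. By \eqref{eq:room}, this meets the demand. These pauses add at most $2Jt_j/n\le t_j$ to $q_j$.

For each remaining arc of the other demands, let $s_e$ be the power of two in $[u_e,2u_e)$. Let $\chi=32\ln8J$. For each of the at most $n$ distinct values $s$ among the $s_e$, independently place pauses of length $s$ by a Poisson process of rate $\chi/s$ on $[s/(32n),sn]$.

Consider the interval $K_e=(\theta_e-y_eu_e/2,\theta_e]$. By \eqref{eq:room}, it lies in $(t(e^-),\theta_e]$, and its left end is at least $y_eu_e/2\ge s_e/(32n)$. Its right end is below $nu_e\le ns_e$. The expected number of pauses of length $s_e$ in $K_e$ is therefore at least $\chi y_e/4$. The intervals $K_e$ of one demand are disjoint, so the demand is missed with probability at most $e^{-\chi/32}=1/(8J)$.

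Each point lies in at most $6+2\log n$ of the ranges $[s/(32n),sn]$. Hence
\begin{align*}
\E q_j\le\left(1+\chi(6+2\log n)\right)t_j.
\end{align*}
By a union bound and Markov's inequality, with probability at least $1/2$ we obtain a pause plan of cost $O(\log J\log n)\Lambda$. The expected number of pauses is $O(\chi n^2)$. Proposition~\ref{pr:plan} completes the proof.
\end{proof}

\section{Conclusions and Future Works}

Under (A1)--(A3), joint offloading and resource allocation with inter-user dependency reduces, at a constant-factor loss, to coordinating the migrations. For stars, the best approximation ratio is $(\log n)^{3/2\pm o(1)}$ unless NP has randomized quasi-polynomial-time algorithms. For arbitrary acyclic dependency, the ratio $O(\log J\log n)$ is achievable.

Three questions remain. First, the exponent for general dependency is known only to lie between $3/2$ and $2$. Second, (P3) is polynomial but large, and we have not evaluated the algorithms numerically. A smaller relaxation with the same guarantee would be useful. Third, contention for bandwidth and cores and causal channel knowledge, both raised in \cite{yan}, lie outside the present model.

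\appendices

\section{Proof of Lemma \ref{lem:blocks}}

Let $\bar p<2|P|$ be the least power of two that is at least $|P|$, and let $r_i=2^{2^i}$. For $i=0,1,\ldots$, cut $P$ from the left into \emph{$i$-cells} of $\max\{1,\bar p/r_i\}$ gaps each, the last cell possibly being shorter. Stop at the first index $i^*$ for which this length is 1. Then $i^*\le\lceil\log\log2m\rceil$, the partitions are nested, and there are at most $r_i$ $i$-cells.

A block of order 0 is a nonempty union of consecutive 0-cells. A block of order $i\ge1$ is a nonempty union of consecutive $i$-cells inside one $(i-1)$-cell. Property 1) is immediate.

Given a subinterval $I$, assign to each of its gaps the least $i$ such that the gap's $i$-cell lies inside $I$. The gaps assigned 0 form at most one block. Those assigned $i\ge1$ lie in $(i-1)$-cells that meet $I$ without being contained in it. There are at most two such cells, and each contributes at most one block. The total is at most $2i^*+1\le b$, which proves 2).

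There are at most three blocks of order 0. For $1\le i\le i^*$, there are at most $r_i^2=r_{i-1}^4$ blocks of order $i$, each of size at most $2|P|/r_{i-1}$. Therefore
\begin{align*}
\sum_{B\in\mathcal B(P)}\frac{|B|^5}{|P|^5}\le3+32\sum_{i\ge0}\frac1{r_i}\le35,
\end{align*}
which proves 3).

\section{Proof of Lemma \ref{lem:test}}

Let $A_\ell=\{i:(\ell,i)\in A\}$. For the vertices chosen by the test, set $k=|A_\ell|$ and $k'=|A_{\ell'}|$. By regularity, $\E k=\E k'=\mu$. Each of these $k+k'$ labels enters its part of $S$ with probability $1/2$, so $\Pr[A\cap S\ne\emptyset]\le\mu$.

Let $\mathcal E$ be the event that $\pi_{\ell r}(A_\ell)$ and $\pi_{\ell'r}(A_{\ell'})$ intersect. For fixed $A$, label each left vertex by a random element of its list. Independently, label each right vertex by projecting a random element of the list of a random neighbor. Use arbitrary labels when a list is empty. On $\mathcal E$, the two choices agree with probability at least $1/(kk')$. Soundness therefore gives
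\begin{align}\label{eq:sound}
\E\left[\mathbf 1_{\mathcal E}/(kk')\right]\le\delta,
\end{align}
where the quotient is zero outside $\mathcal E$.

Outside $\mathcal E$, the choice of $C$ makes $A\cap S$ empty with probability at least $2^{-k-k'}$. On $\mathcal E$, we have $2^{-k-k'}\le1/(kk')$. Hence
\begin{align*}
\Pr[A\cap S=\emptyset]\ge\E\,2^{-k-k'}-\delta.
\end{align*}
Given $A$ and $r$, the variables $k$ and $k'$ are independent and identically distributed. Also $2^{-k}\ge1-k/2$ for every integer $k\ge0$. Thus
\begin{align*}
\E\,2^{-k-k'}\ge\left(\E\,2^{-k}\right)^2\ge\max\{0,1-\mu/2\}^2=1-\psi(\mu),
\end{align*}
which proves 1).

If $\mu\le H$, Markov's inequality gives $k,k'\le4H$ with probability at least $1/2$. By \eqref{eq:sound}, this occurs together with $\mathcal E$ with probability at most $16H^2\delta=1/4$. So with probability at least $1/4$, both lists have size at most $4H$ and $\mathcal E$ fails. In that case $A\cap S$ is empty with conditional probability at least $2^{-8H}$, which proves 2).

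\end{document}
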